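\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\model}[2]{(\mathrm{#1}_{\mathrm{#2}})}

\begin{document}

\title{The limits of LP formulations for the two-stage stochastic Steiner tree problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove, without any complexity assumption, that the two-stage stochastic Steiner tree problem has no strong LP formulation. For every $\eps>0$ there is a $\gamma>0$ such that, with $n$ vertices and $K\le n^\gamma$ scenarios, every formulation with at most $2^{n^\gamma}$ inequalities has integrality gap at least $(1-\eps)K$. This holds with two terminals per scenario, where the undirected cut formulation has gap at most $K$. If the first stage must be one rooted tree, we give a compact formulation with polylogarithmic gap and an $O(\log n\log(nK))$-approximation for arbitrary costs. If two trees are allowed, every formulation has polynomial gap again.
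\end{abstract}

\section{Introduction}

In the \emph{Steiner tree problem (STP)} one connects a given set of terminals in a weighted graph as cheaply as possible. Its two-stage stochastic version lets the planner buy edges before the terminals and the later prices are known.

An instance of the \emph{stochastic Steiner tree problem (SSTP)} consists of a connected undirected graph $G=(V,E)$ on $n$ vertices, first-stage costs $c^0\in\bbR_{\ge0}^E$, and scenarios $\cK=\{1,\dots,K\}$. Scenario $k$ has probability $p^k>0$, costs $c^k\in\bbR_{\ge0}^E$, and terminals $T^k\subseteq V$. We look for edge sets $E^0,\dots,E^K$ such that $E^0\cup E^k$ connects $T^k$ for every $k$, minimizing $c^0(E^0)+\sum_k p^kc^k(E^k)$. In the \emph{rooted} version (rSSTP) a root $r$ lies in every $T^k$, and $E^0$ has to be a tree containing $r$. No relation between the cost vectors is assumed.

Zey \cite{Zey} compared the ILP formulations of both problems. For the SSTP he obtained a strict hierarchy, rising from undirected cuts to semi-directed ones. He noted that orienting the first stage is difficult and that no stronger, fully directed formulation was known. For the rSSTP he gave directed formulations and proved them equivalent. This leaves the question of how strong a formulation can be at all, and whether the connected first stage makes a real difference.

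We answer both parts.
\begin{enumerate}
\item \emph{For the SSTP, the weakest formulation is essentially optimal in the worst case.} The undirected cut formulation has gap at most $2K$, and at most $K$ with two terminals per scenario. We show that every formulation of size at most $2^{n^\gamma}$ has gap at least $(1-\eps)K$ on two-terminal instances, for all $K\le n^\gamma$ (Theorem~\ref{thm:main}). The formulation may use any auxiliary variables and any constraints that do not depend on the costs. Moreover, ratio $K-\eps$ is $\mathsf{NP}$-hard for every fixed $K\ge2$ (Theorem~\ref{thm:np}).
\item \emph{The rSSTP has a strong formulation.} The directed formulations of \cite{Zey} have gap $\Omega(n)$ already for one scenario. Adding one polynomially separable family of cuts lowers the gap to $O(\log^2n\log(nK))$ (Theorem~\ref{thm:rooted}). There is also an $O(\log n\log(nK))$-approximation (Theorem~\ref{thm:approx}), which nearly matches the hardness inherited from the group Steiner tree problem.
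\item \emph{The dividing line lies between one tree and two.} If the first stage may consist of two rooted trees, every formulation of size at most $2^{n^\gamma}$ has gap $n^{\Omega(1)}$ (Theorem~\ref{thm:two}).
\end{enumerate}
Our exponent $\gamma$ is small, and we do not determine the best possible gap as a function of $n$ alone.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:formulations} defines the formulations, including the new one. Section~\ref{sec:strength} bounds their strength: a rank bound (Section~\ref{sec:rank}) yields the lower bounds for the SSTP (Section~\ref{sec:lower}), and Section~\ref{sec:rooted} treats the rSSTP. Section~\ref{sec:approx} contains the corresponding results for polynomial-time algorithms.

\section{Related work}
\label{sec:related}

\paragraph{Approximations.}
Constant factors are known when the second-stage costs are a multiple of the first-stage costs \cite{GPRS,GRS,GK}. Ravi and Sinha \cite{RS} related stochastic shortest paths with scenario-dependent costs to the group Steiner tree problem. Our results on the rSSTP extend this connection to arbitrary terminal sets. Gupta, Hajiaghayi, and Kumar \cite{GHK} obtained a polylogarithmic ratio for the SSTP when all scenarios share one cost vector, and showed that the general case is as hard as label cover. Goerigk, Kasperski, and Zieli\'nski \cite{GKZ} study directed two-stage path problems. They prove inapproximability with two scenarios for a different variant, in which every first-stage arc must lie on the path of every scenario.

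For the group Steiner tree problem with $g\ge2$ groups, the cut relaxation has gap $O(\log^2n\log g)$ \cite{GKR,FRT}. Belgi and Nutov \cite{BN}, building on work of Hajiaghayi and Yun, give ratio $O(\log\min\{n,g\}\log g)$. A ratio of $\log^{2-\eps}$ of the input size is impossible unless $\mathsf{NP}$ has quasi-polynomial Las Vegas algorithms \cite{HK}.

\paragraph{Related publications.}
Semi-directed formulations for the SSTP are due to Bomze et al.\ \cite{Bomze} and Zey \cite{Zey}, and were strengthened by Leitner et al.\ \cite{LLLS}. Our new cuts for the rSSTP say that a path from the root uses first-stage arcs before second-stage arcs. This idea occurs in the flow model of \cite{GRS} for proportional costs and in layered models for two-level network design \cite{GGL}. What we add is the guarantee for arbitrary costs.

Lower bounds for all formulations of a problem go back to Yannakakis \cite{Yan}. Bounds for approximation are known for clique \cite{BFPS,BM}, constraint satisfaction \cite{CLRS,KMR}, and vertex cover \cite{Bazzi}, among others. We know of none for the SSTP. Our method is closest to that of Brown-Cohen and Raghavendra \cite{BCR}, who test a nonnegative factorization against a truncated planted density (pseudocalibration \cite{BHK}) for random Boolean constraints. We need large alphabets and must exclude even a certificate that \emph{one} constraint is violated. For this we decompose the set of solutions by the peeling procedure of spread approximations \cite{KZ}, a relative of the decomposition in \cite{GLMWZ}.

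\section{ILP formulations}
\label{sec:formulations}

\paragraph{Notations and definitions.}
Let $[q]=\{1,\dots,q\}$. We collect the costs in $w=(c^0,p^1c^1,\dots,p^Kc^K)$, so a solution with incidence vector $x=(x^0,\dots,x^K)$ costs $w^\top x$. The optimum is $\OPT(w)$ and the value of an LP relaxation is $\LP(w)$. The \emph{gap} of a formulation is the least $\lambda\in[1,\infty]$ with $\OPT(w)\le\lambda\,\LP(w)$ for all $w\ge0$.

The set $A$ contains both orientations of each edge, each with the cost of that edge. We write $\delta(S)$ for the edges with exactly one end in $S$, $\delta^-(S)$ for the arcs entering $S$, and $V_r=V\setminus\{r\}$.

\subsection{Undirected formulation}

The bottom of the hierarchy in \cite{Zey} is
\begin{align*}
\model{SSTP}{uc}\quad\min\ & w^\top x\\
\text{s.t. } (x^0+x^k)(\delta(S))&\ge1\qquad\forall k\in\cK,\ \forall S\subseteq V\colon\emptyset\ne S\cap T^k\ne T^k,\\
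x&\in\{0,1\}^{|E|(K+1)}.
\end{align*}
Treating the scenarios separately gives the following elementary bound.

\begin{observation}
\label{obs:upper}
The gap of $\model{SSTP}{uc}$ is at most $2K$, and at most $K$ if $|T^k|=2$ for all $k$. Solutions within these factors can be found in polynomial time.
\end{observation}
\begin{proof}
Let $x$ be an optimum of the relaxation and put $\hat c^k_e=\min\{c^0_e,p^kc^k_e\}$. Then $x^0+x^k$ is a fractional Steiner tree for $T^k$ of $\hat c^k$-cost at most $\LP(w)$. The primal-dual algorithm \cite{GW} finds a tree of $\hat c^k$-cost at most $2\LP(w)$. For two terminals, a shortest path costs at most $\LP(w)$. Buy each edge of the tree in the stage that attains the minimum, and sum over $k$.
\qed
\end{proof}

\subsection{Directed formulations}

For the rSSTP we propose the \emph{nested cut formulation}:
\begin{align}
\model{rSSTP}{nc}\quad\min\ &\sum_{a\in A}c^0_az^0_a+\sum_{k\in\cK}p^k\sum_{a\in A}c^k_az^k_a\nonumber\\
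\text{s.t. } z^0(\delta^-(S))&\ge z^0(\delta^-(v))\qquad\forall S\subseteq V_r,\ \forall v\in S,\label{eq:first}\\
z^0(\delta^-(W))+z^k(\delta^-(S))&\ge1\qquad\forall k\in\cK,\ \forall S\subseteq W\subseteq V_r\colon S\cap T^k\ne\emptyset,\label{eq:nested}\\
z&\in\{0,1\}^{|A|(K+1)}.\nonumber
\end{align}
Restricting \eqref{eq:nested} to $W=S$ gives the formulation $\model{rSSTP}{dc1}$ of \cite{Zey}.

\begin{lemma}
Formulation $\model{rSSTP}{nc}$ is correct, and its relaxation has an equivalent flow formulation of polynomial size.
\end{lemma}
\begin{proof}
Take an rSSTP solution. For each $k$, extend $E^0$ by edges of $E^k$ to a tree containing $T^k$, and orient it away from $r$. Then \eqref{eq:first} holds. The path from $r$ to a terminal in $S$ uses first-stage arcs up to some vertex $u$ and second-stage arcs afterwards. If $u\in W$, the first part enters $W$. Otherwise $u\notin S$ and the second part enters $S$. So \eqref{eq:nested} holds. Conversely, every integer point is feasible for $\model{rSSTP}{dc1}$, which is correct \cite{Zey}.

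For scenario $k$, take two copies of $(V,A)$ with capacities $z^0$ and $z^k$. Add an arc of infinite capacity from the first copy of each vertex to its second copy. The sink sides of finite cuts are the pairs $(W,S)$ with $S\subseteq W$. Hence \eqref{eq:nested} says that one unit can flow from the first copy of $r$ to the second copy of each terminal. Likewise, \eqref{eq:first} asks for one flow per vertex $v$.
\qed
\end{proof}

\subsection{Arbitrary formulations}

Fix the graph, the terminal sets, and the probabilities. A \emph{formulation of size $\sigma$} is a polyhedron $Q$, described by linear equations and $\sigma$ linear inequalities, together with an affine map $\pi\colon Q\to\bbR^{|E|(K+1)}$ such that
\[
\LP(w):=\inf_{\xi\in Q}w^\top\pi(\xi)\le\OPT(w)\qquad\text{for all }w\ge0.
\]
The flow formulations in \cite{Zey} have polynomial size, and each cut formulation there is at most as strong as one of them. Adding $j$ rounds of Sherali--Adams gives size $(nK)^{O(j)}$. We need the following standard form of Yannakakis' factorization argument \cite{Yan,BFPS}.

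\begin{lemma}
\label{lem:factor}
Consider a formulation of size $\sigma$ and let $\beta\in\bbR$. There are $\nu\le\sigma+|E|(K+1)+1$ pairs of nonnegative functions $a_i,b_i$ such that
\[
w^\top x-\beta=\sum_{i=1}^{\nu}a_i(x)\,b_i(w)
\]
for all feasible solutions $x$ and all $w\ge0$ with $\LP(w)\ge\beta$.
\end{lemma}
\begin{proof}
Every feasible $x$ can be written as $\pi(\xi_x)+u_x$ with $\xi_x\in Q$ and $u_x\ge0$. Otherwise a separating hyperplane gives a $w\ge0$ with $w^\top x<\LP(w)$. If $\LP(w)\ge\beta$, LP duality writes $w^\top\pi(\xi)-\beta$ on $Q$ as a nonnegative constant plus a nonnegative combination of the $\sigma$ slacks, with coefficients depending only on $w$. Evaluate at $\xi_x$ and add $w^\top u_x$.
\qed
\end{proof}

\section{Strength of the formulations}
\label{sec:strength}

\subsection{A rank bound for random label constraints}
\label{sec:rank}

Let $H$ be a loopless multigraph on $[N]$ with $m$ edges. To distinguish it from $G$, we call its vertices \emph{sites} and its edges \emph{links}. There are $R$ \emph{labels} and $Z$ \emph{colors}.

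A \emph{cell} is a triple $(\ell,u,a)$ of a link $\ell$, an end $u$ of $\ell$, and a label $a$. A \emph{coloring} $f$ gives each cell a color. An \emph{atom} on the link $\ell=uv$ is a pair of cells $(\ell,u,a),(\ell,v,b)$. It is \emph{matched} by $f$ if its two cells have the same color. A \emph{labeling} $\alpha\in[R]^N$ selects on each link $\ell=uv$ the atom with labels $\alpha_u,\alpha_v$. Let $X_\alpha$ be the set of these $m$ atoms, and let $\viol(\alpha,f)$ count those not matched by $f$. Throughout, $\alpha$ and $f$ are independent and uniform.

In this subsection we fix an integer $\tau\ge1$ and a number $\kappa\ge8\tau^3(96m)^4$, and assume
\begin{equation}
\label{eq:spread}
\Pr_\alpha[P\subseteq X_\alpha]\le(\kappa^2Z)^{-|P|}\qquad\text{for every set $P$ of at most $3\tau$ atoms.}
\end{equation}

For an atom $\theta$ let $\chi_\theta(f)=Z\cdot\one[\theta\text{ is matched}]-1$. It has mean $0$, even if the color of one of its cells is fixed. Also $\Ex\chi_\theta^2=Z-1$ and $\Ex|\chi_\theta|\le2$, and colors on different links are independent. Put $\chi_P=\prod_{\theta\in P}\chi_\theta$ and
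\[
\mu(\alpha,f)=\sum_{P\subseteq X_\alpha,\ |P|\le2\tau}\chi_P(f).
\]
Without the restriction on $|P|$, this would be the density of $f$ conditioned on $\viol(\alpha,f)=0$. We will show that the truncated function is almost nonnegative after summing over any set of labelings. The first step is a moment estimate.

\begin{lemma}
\label{lem:moment}
Let $Y$ be a random set of atoms with at most one atom per link. Suppose that $\omega(P):=\Pr[P\subseteq Y]\le(\kappa Z)^{-|P|}$ whenever $|P|\le2\tau$. For $1\le j\le2\tau$, the function $g_j=\sum_{|P|=j}\omega(P)\chi_P$ satisfies $\|g_j\|_{2\tau}\le8^{-j}$.
\end{lemma}
\begin{proof}
Let $q=2\tau$ and expand
\[
\Ex\,g_j^q=\sum_{P_1,\dots,P_q}\ \prod_i\omega(P_i)\cdot\Ex\prod_i\chi_{P_i}.
\]
Only sets with at most one atom per link contribute, so a cell occurs at most once in each $P_i$. A term vanishes if some cell occurs in exactly one $P_i$. Call the remaining tuples \emph{relevant}. Replacing each $\chi_\theta$ by $\psi_\theta=\chi_\theta+2\ge|\chi_\theta|$ bounds a term by a nonnegative number, the \emph{weight} of the tuple. The weight does not depend on the order of the tuple.

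Call an atom of $P_i$ \emph{closed} if both its cells occur in $P_1\cup\dots\cup P_{i-1}$. Permute a relevant tuple at random. Each of its $qj$ atom occurrences becomes closed with probability at least $1/3$, because it suffices that its set comes after at most two specified other sets. Hence at least $qj/4$ occurrences are closed with probability at least $(\frac13-\frac14)/\frac34=\frac19$. It follows that $\Ex\,g_j^q$ is at most $9$ times the total weight of all tuples with at least $qj/4$ closed occurrences.

Prescribe the number $o_i$ of closed atoms of each $P_i$. Fix $P_1,\dots,P_{i-1}$ and the colors of their cells. We have three bounds.
\begin{itemize}
\item At most $q^2j$ atoms have both cells among these cells: there are at most $qj$ choices for the cell at the first end of a link, and then at most $q$ at its other end. So the closed part $O$ of $P_i$ has at most $(q^2j)^{o_i}$ choices.
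\item For each $O$, we have $\sum_{P_i\supseteq O}\omega(P_i)\le m^j\omega(O)\le m^j(\kappa Z)^{-o_i}$.
\item The conditional expectation of $\prod_{\theta\in P_i}\psi_\theta$ is at most $2^jZ^{o_i}$. Indeed, a closed atom contributes at most $2Z$, and the other atoms contribute independent factors of mean $2$.
\end{itemize}
Thus summing over $P_i$ and averaging over its new cells costs a factor of at most $(2m)^j(q^2j/\kappa)^{o_i}$. Apply this for $i=q,q-1,\dots,1$. There are at most $(j+1)^q\le2^{qj}$ sequences $(o_i)$, and $9\le3^{qj}$. Since $q^2j\le8\tau^3\le\kappa$ and $\sum_io_i\ge qj/4$,
\[
\Ex\,g_j^q\le(12m)^{qj}(8\tau^3/\kappa)^{qj/4}\le8^{-qj}.
\]
This is the claim.
\qed
\end{proof}

We write $x^-=\max\{-x,0\}$.

\begin{lemma}
\label{lem:negative}
For every set $\cA$ of labelings,
\[
\Ex_f\Big[\big(\Ex_\alpha[\one_\cA(\alpha)\,\mu(\alpha,f)]\big)^-\Big]\le2^{1-\tau}.
\]
\end{lemma}
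\begin{proof}
We split $\cA$ into pieces and a remainder. Start with $\cA'=\cA$. While $\Pr[\cA']\ge\kappa^{-\tau}$, choose a largest set $C$ of at most $3\tau$ atoms with
\[
\Pr[C\subseteq X_\alpha\mid\cA']\ge(\kappa Z)^{-|C|};
\]
the empty set qualifies. Remove the piece $\{\alpha\in\cA'\colon C\subseteq X_\alpha\}$ from $\cA'$.

Consider one piece. By \eqref{eq:spread} we have $\kappa^{-\tau}(\kappa Z)^{-|C|}\le(\kappa^2Z)^{-|C|}$, so $|C|\le\tau$. Let $\alpha$ be uniform in the piece and let $Y=X_\alpha\setminus C$. By the maximality of $C$, Lemma~\ref{lem:moment} applies to $Y$. With $g_0=1$, the average of $\mu$ over the piece is
\[
\bar\mu=\sum_{j=0}^{2\tau}g_j\,\Delta_{2\tau-j},\qquad\text{where }\Delta_i=\sum_{P\subseteq C,\ |P|\le i}\chi_P.
\]
The $\Delta_i$ depend only on the links of $C$ and the $g_j$ only on the other links, so the two families are independent. Always $\Ex|\Delta_i|\le3^\tau$. For $j\le\tau$ the restriction in $\Delta_{2\tau-j}$ is void, and it equals $\Delta=\prod_{\theta\in C}(1+\chi_\theta)$. This function is nonnegative and has mean $1$.

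Let $g=g_1+\dots+g_\tau$, so that $\|g\|_{2\tau}\le1/7$. Since $(1+g)^-\le g^{2\tau}$,
\[
\Ex\,\bar\mu^-\le\Ex\big[\Delta\,(1+g)^-\big]+\sum_{j>\tau}\Ex|g_j|\;\Ex|\Delta_{2\tau-j}|
\le49^{-\tau}+\tfrac17(3/8)^\tau\le2^{-\tau}.
\]
The negative part is subadditive and the pieces have total probability at most $1$. Together they therefore contribute at most $2^{-\tau}$. For every $\alpha$ we have $\Ex_f|\mu|\le\sum_{j\le2\tau}(2m)^j\le(3m)^{2\tau}$. Hence the remainder contributes at most $(9m^2/\kappa)^\tau\le2^{-\tau}$.
\qed
\end{proof}

\begin{lemma}
\label{lem:rank}
Let $\cG$ be a set of colorings with $\Pr[f\notin\cG]\le(2mZ)^{-2\tau}/(2m^2)$. Suppose that
\[
\viol(\alpha,f)-\frac1m=\sum_{i=1}^\nu a_i(\alpha)\,b_i(f)\qquad\text{for all $\alpha$ and all $f\in\cG$,}
\]
with nonnegative functions $a_i,b_i$. Then $\nu\ge2^\tau/(4m^2)$.
\end{lemma}
\begin{proof}
We bound $J=\Ex[\one_\cG\cdot\mu\cdot(\viol-1/m)]$ from both sides.

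Fix $\alpha$. Then $\Ex_f\,\mu=1$, and $\Ex_f[\mu\chi_\theta]=Z-1$ for $\theta\in X_\alpha$. The indicator that $\theta$ is unmatched is $(Z-1-\chi_\theta)/Z$. Hence $\Ex_f[\mu\cdot\viol]=0$. Moreover, $|\mu|\le(2mZ)^{2\tau}$ and $|\viol-1/m|\le m$. Therefore
\[
J\le-\frac1m+\Pr[f\notin\cG]\cdot m\,(2mZ)^{2\tau}\le-\frac1{2m}.
\]

Extend each $b_i$ by zero outside $\cG$. Every product $a_i(\alpha)b_i(f)$ is at most $m$. After discarding zero terms and rescaling, we may assume $a_i\le1$ and $b_i\le m$. Then $a_i$ is a convex combination of indicator functions, and Lemma~\ref{lem:negative} gives $\Ex[\mu\,a_ib_i]\ge-m2^{1-\tau}$. So $J\ge-\nu m2^{1-\tau}$, and the claim follows.
\qed
\end{proof}

\subsection{Arbitrary formulations for the SSTP}
\label{sec:lower}

Let $h\ge5$, $\tau\ge54$, and $1\le K\le\tau$ be integers. Set
\[
N=\tau^{4h},\qquad\kappa=N^5,\qquad R=\kappa^{2h},\qquad Z=\kappa^{2h-4}.
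\]
We need a multigraph whose small parts are sparse, which gives \eqref{eq:spread}, but which has about $KN$ links in total, which forces about $KN$ labels to be bought.

\begin{lemma}
\label{lem:paths}
There are $K$ Hamiltonian paths on $[N]$ such that, in their union taken with multiplicities, any $j\le3\tau$ links touch at least $(1-1/h)j$ sites.
\end{lemma}
\begin{proof}
Take $K$ independent uniform orderings of $[N]$. In one ordering, $j\le N/2$ prescribed pairs are all consecutive with probability at most $2^j(N-j)!/N!\le(4/N)^j$. A violation with $j$ links is described by $\lfloor(1-1/h)j\rfloor$ sites and $j$ distinct choices of a path and a pair of these sites. Its probability is at most
\[
N^{(1-1/h)j}\,(Kj^2/2)^j\,(4/N)^j\le(18/\tau)^j\le3^{-j}.
\]
The sum over $j\ge1$ is less than $1$.
\qed
\end{proof}

Let $H$ consist of all these links, or of any subset containing at least half of them. Then $N/4\le m\le\tau N$, and all degrees are at most $2K$. A set $L\subseteq[N]\times[R]$ \emph{covers} a coloring $f$ if every link $\ell=uv$ has a matched atom $(\ell,u,a),(\ell,v,b)$ with $(u,a),(v,b)\in L$. Let $\cG$ be the set of colorings all of whose covers have more than $(1-4/h)m$ elements.

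\begin{lemma}
\label{lem:good}
The multigraph $H$ and the set $\cG$ satisfy the assumptions of Section~\ref{sec:rank} and the probability bound in Lemma~\ref{lem:rank}.
\end{lemma}
\begin{proof}
First, $8\tau^3(96m)^4\le8\cdot96^4\tau^7N^4\le\kappa$, because $N\ge\tau^{20}$.

Second, let $|P|\le3\tau$. If $P\subseteq X_\alpha$ is possible, its atoms lie on distinct links and prescribe the labels of at least $(1-1/h)|P|$ sites. Since $R^{1-1/h}=\kappa^2Z$, we get \eqref{eq:spread}.

Third, a minimal cover has at most $2K$ labels per site. There are at most $(2K+1)^NR^{(1-4/h)m}$ sets with this property and with at most $(1-4/h)m$ elements. Each covers $f$ with probability at most $(4K^2/Z)^m$. Using $N\le4m$ and $R^{1-4/h}/Z=\kappa^{-4}$,
\[
\Pr[f\notin\cG]\le(324K^6\kappa^{-4})^m\le\kappa^{-m}.
\]
This suffices, because $2mZ\le\kappa^{2h}$, $2m^2\le\kappa$, and $m\ge4h\tau+1$.
\qed
\end{proof}

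All our hard SSTP instances have the following form. The graph is complete, the scenarios are equally likely, and $T^k=\{s,t\}$. We specify a set of \emph{paid} edges, a set of \emph{free} edges for each scenario, and a number $M$. Then $c^0_e=1$ for paid edges, $c^k_e=0$ for edges free in scenario $k$, and all other entries of $w$ equal $M$. A solution of cost less than $M$ thus buys a set of paid edges that connects $s$ and $t$ in every scenario with the help of the free edges.

\begin{theorem}
\label{thm:main}
For every $\eps>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $K\le n^\gamma$. Consider the SSTP on the complete graph with $n$ vertices and $K$ equally likely scenarios, each with terminals $\{s,t\}$. Every formulation of size at most $2^{n^\gamma}$ has gap at least $(1-\eps)K$.
\end{theorem}
\begin{proof}
Choose an integer $h\ge\max\{5,5/\eps\}$. Put $\gamma=1/(45h^2)$ and $\tau=\lfloor n^{1/(44h^2)}\rfloor$. For large $n$ we have $n^\gamma\le\tau/2$ and $2NR+2\le N^{11h}\le n$. Let $H$ contain all $m=K(N-1)$ links from Lemma~\ref{lem:paths}.

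\emph{Instances.} For each site $u$ and label $a$, reserve two vertices $u_a^-,u_a^+$ different from $s,t$. The edges $\{u_a^-,u_a^+\}$ are paid. Given a coloring $f$, the free edges of scenario $k$ follow the $k$th Hamiltonian path:
\begin{itemize}
\item all edges $\{s,u_a^-\}$ for its first site $u$, and all edges $\{v_b^+,t\}$ for its last site $v$;
\item for each of its links $\ell$, leading from $u$ to $v$, the edges $\{u_a^+,v_b^-\}$ with $f(\ell,u,a)=f(\ell,v,b)$.
\end{itemize}
With $M=m$ this defines a cost vector $w_f$.

\emph{The optimum is large.} Take a solution of cost less than $m$, and let $L$ be the set of pairs $(u,a)$ whose paid edge it buys. Consider a link $\ell$ from $u$ to $v$ in scenario $k$. The edges available in this scenario join consecutive layers of the sequence
\[
\{s\},\ \dots,\ \{u_a^-\}_a,\ \{u_a^+\}_a,\ \{v_b^-\}_b,\ \{v_b^+\}_b,\ \dots,\ \{t\}.
\]
In an $s$--$t$ path of the solution, take a minimal subpath from layer $\{u_a^-\}_a$ to layer $\{v_b^+\}_b$. It consists of a paid edge for some $(u,a)\in L$, then free edges belonging to $\ell$, then a paid edge for some $(v,b)\in L$. Free edges preserve the color, in whichever direction they are traversed. Hence $f(\ell,u,a)=f(\ell,v,b)$, and $L$ covers $f$. We conclude that
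\begin{equation}
\label{eq:opt}
\OPT(w_f)>(1-4/h)m\qquad\text{for all }f\in\cG.
\end{equation}

\emph{Some LP value is small.} For a labeling $\alpha$, let $x_\alpha$ be the following solution. Its first stage consists of the $N$ paid edges $\{u^-_{\alpha_u},u^+_{\alpha_u}\}$. Scenario $k$ joins them into an $s$--$t$ path in the order of the $k$th Hamiltonian path, entering each at $u^-_{\alpha_u}$ and leaving at $u^+_{\alpha_u}$. This solution is feasible and does not depend on $f$, and
\begin{equation}
\label{eq:cost}
w_f^\top x_\alpha-(N+1)=m\Big(\viol(\alpha,f)-\frac1m\Big).
\end{equation}
Suppose that $\LP(w_f)\ge N+1$ for all $f\in\cG$. Lemmas~\ref{lem:factor}, \ref{lem:rank}, and~\ref{lem:good} then give
\[
2^{\tau/2}+n^2(K+1)+1\ge2^\tau/(4m^2).
\]
This is false for large $n$, since $n$, $K$, and $m$ are polynomial in $\tau$. So some $f\in\cG$ has $\LP(w_f)<N+1$. By \eqref{eq:opt}, the gap is at least
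\[
\Big(1-\frac4h\Big)\frac{K(N-1)}{N+1}\ge\Big(1-\frac5h\Big)K\ge(1-\eps)K,
\]
as claimed.
\qed
\end{proof}

By Observation~\ref{obs:upper}, in this range no formulation improves the worst-case gap of $\model{SSTP}{uc}$ by more than a factor $2/(1-\eps)$. For two-terminal scenarios the factor is $1/(1-\eps)$.

The solutions $x_\alpha$ have many first-stage components, but two are enough for a polynomial gap. In the \emph{two-tree SSTP} there are two roots $s,t$, and $E^0$ must be the union of a tree containing $s$ and a tree containing $t$. The definition of a formulation and Lemma~\ref{lem:factor} apply unchanged.

\begin{theorem}
\label{thm:two}
There is a $\gamma>0$ such that the following holds for all sufficiently large $n$. Consider the two-tree SSTP on the complete graph with $n$ vertices and $n$ equally likely scenarios, each with terminals $\{s,t\}$. Every formulation of size at most $2^{n^\gamma}$ has gap at least $n^\gamma$.
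\end{theorem}
\begin{proof}
Take $h=5$, define $\gamma$ and $\tau$ as before, and apply Lemma~\ref{lem:paths} with $\tau$ paths. Split the sites into a left and a right side so that at least half of the links cross. Let $H$ consist of the crossing links, so $\tau(N-1)/2\le m\le n$.

Reserve one vertex $u_a$ for each site $u$ and label $a$. The paid edges are $\{s,u_a\}$ for left sites $u$ and $\{v_b,t\}$ for right sites $v$. Each link $\ell=uv$ has its own scenario, in which $\{u_a,v_b\}$ is free if $f(\ell,u,a)=f(\ell,v,b)$. In the remaining scenarios the edge $\{s,t\}$ is free. Again $M=m$.

Every paid edge touches $s$ or $t$. So in the scenario of $\ell$, a simple $s$--$t$ path of paid and free edges consists of a paid edge $\{s,u_a\}$, free edges of one color, and a paid edge $\{v_b,t\}$. Thus \eqref{eq:opt} holds.

Let $x_\alpha$ buy the $N$ paid edges selected by $\alpha$, which form two stars. In the scenario of $\ell$ it buys $\{u_{\alpha_u},v_{\alpha_v}\}$, and in the remaining scenarios it buys $\{s,t\}$. Then \eqref{eq:cost} holds. As before, some $f\in\cG$ has $\LP(w_f)<N+1$. The gap is at least $m/(5(N+1))\ge\tau/11\ge n^\gamma$.
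\qed
\end{proof}

\subsection{Directed formulations for the rSSTP}
\label{sec:rooted}

Orienting the first stage does not by itself give a small gap.

\begin{observation}
Formulation $\model{rSSTP}{dc1}$ has gap $\Omega(n)$ on instances with one scenario and two terminals.
\end{observation}
\begin{proof}
Take vertices $r,o,t$ and $u_i,v_i$ for $i\in[q]$, with terminals $r,t$. The edges are $ro$ and $ou_i,u_iv_i,ru_i,v_it$. The edges $ou_i,u_iv_i$ cost $0$ in the first stage, the edges $ru_i,v_it$ cost $0$ in the second stage, and all other costs are $1$. A solution of cost $0$ has the first-stage tree $\{r\}$ and cannot reach $t$. So the optimum is at least $1$.

Set $z^0=1/q$ on $(r,o),(o,u_i),(u_i,v_i)$ and $z^1=1/q$ on $(r,u_i),(v_i,t)$. Then $z^0$ is a multiple of an arborescence, and $z^0+z^1$ supports a unit $r$--$t$ flow. This point is feasible and costs $1/q$.
\qed
\end{proof}

The same bound holds for the other directed formulations of \cite{Zey}, since they are equivalent. To analyze the nested cuts, we show that the cost of completing \emph{any} rooted tree is determined, up to a factor $2$, by one fixed family of moats. These are the moats of the primal-dual method \cite{GW}.

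\begin{lemma}
\label{lem:moats}
For each scenario $k$ one can compute in polynomial time weights $y^k_S\ge0$, supported on at most $2n$ sets $S\subseteq V_r$ that meet $T^k$, with the following properties.
\begin{enumerate}
\item[(i)] $\sum_{S\colon a\in\delta^-(S)}y^k_S\le c^k_a$ for every arc $a$.
\item[(ii)] Let a first-stage tree have vertex set $U\ni r$, and put $\pen^k(U)=\sum_{S\colon S\cap U=\emptyset}y^k_S$. Every completion in scenario $k$ costs at least $\pen^k(U)$, and one of cost at most $2\pen^k(U)$ can be found in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d$ be the shortest path distance for $c^k$. For $\rho>0$, join two terminals if their distance is at most $2\rho$, and call the components \emph{clusters}. The \emph{moat} of a cluster $C$ is $\{v\colon d(v,C)\le\rho\}$. For $S\subseteq V_r$, let $y^k_S$ be the measure of the set of $\rho$ for which $S$ is a moat. The moats for one $\rho$ are disjoint, and they only grow and merge as $\rho$ increases. So they form a laminar family of at most $2n$ sets. They change only when $\rho$ or $2\rho$ is a distance.

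(i) Let $a=(u,v)$ enter a moat at radius $\rho$. There is at most one such moat, and its cluster contains every terminal nearest to $v$. Hence $d(v,T^k)\le\rho<d(v,T^k)+c^k_a$.

(ii) Extend the first-stage tree by edges of the completion to a tree containing $T^k$, and orient it away from $r$. Every weighted moat disjoint from $U$ is entered by a second-stage arc. Now (i) gives the lower bound.

For the upper bound, form the complete graph on $T^k$ and one extra node $U$, with lengths $d(t,t')$ and $d(t,U)$. A minimum spanning tree gives a completion. Its length is $2\int_0^\infty q(\rho)\,d\rho$, where $q(\rho)$ counts the components not containing $U$ in the subgraph of edges of length at most $2\rho$. Each such component is a cluster at distance more than $2\rho$ from $U$, so its moat avoids $U$. The integral is therefore at most $\pen^k(U)$.
\qed
\end{proof}

Write $\pen(U)=\sum_kp^k\pen^k(U)$. Up to a factor $2$, the rSSTP is thus a prize-collecting group Steiner tree problem. Its groups are the at most $2nK$ pairs $(k,S)$ with $y^k_S>0$, and missing $S$ incurs the penalty $p^ky^k_S$.

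\begin{theorem}
\label{thm:rooted}
Formulation $\model{rSSTP}{nc}$ has gap $O(\log^2n\log(nK))$.
\end{theorem}
\begin{proof}
Let $z$ be an optimum of the relaxation. Call a group $(k,S)$ \emph{early} if $z^0(\delta^-(W))\ge1/2$ for all $W$ with $S\subseteq W\subseteq V_r$. The vector $x_{\{u,v\}}=2(z^0_{uv}+z^0_{vu})$ has value at least $1$ on every cut separating $r$ from an early group. By the gap bound of \cite{GKR,FRT}, some tree containing $r$ meets all early groups and costs $O(\log^2n\log(nK))\sum_ac^0_az^0_a$. Take it as the first stage, with vertex set $U$.

Every group that is not early has $z^k(\delta^-(S))>1/2$ by \eqref{eq:nested}. With Lemma~\ref{lem:moats}(i),
\[
\pen^k(U)\le2\sum_Sy^k_S\,z^k(\delta^-(S))\le2\sum_{a\in A}c^k_az^k_a.
\]
By Lemma~\ref{lem:moats}(ii), the second stage costs at most four times its value in the relaxation.
\qed
\end{proof}

\section{Approximability}
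\label{sec:approx}

The contrast between the two problems persists for arbitrary polynomial-time algorithms.

\subsection{The SSTP}

The factor $K$ in Observation~\ref{obs:upper} is the exact threshold for two-terminal scenarios. The proof amplifies a constant gap by substituting a network into itself, as is done for longest paths in \cite{KMRam}.

\begin{theorem}
\label{thm:np}
For every fixed $K\ge2$ and $0<\eps<1$, it is $\mathsf{NP}$-hard to approximate the SSTP with $K$ scenarios within $K-\eps$, even if $T^k=\{s,t\}$ for all $k$.
\end{theorem}
\begin{proof}
A monotone formula in which every variable occurs once describes a series-parallel network. Given $K$ such formulas on the same variables, take one paid edge per variable, with all ends distinct. In scenario $k$, make free the edges between ends that the $k$th network identifies, and attach $s$ and $t$ to its source and sink by free edges. Let $M$ exceed the number of variables. The optimum is then the least size of a set of variables satisfying all $K$ formulas.

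Consider a 3-CNF with $q$ clauses, each on three distinct variables. It is $\mathsf{NP}$-hard to decide whether it is satisfiable or every assignment violates at least $q/9$ clauses \cite{Has}. Let $\mathcal U$ be the set of triples $(C,\beta,v)$, where $C$ is a clause, $\beta$ is a satisfying assignment of its three variables, and $v$ is one of them. Define
\[
\varphi_0=\bigwedge_v\ \bigvee_{b\in\{0,1\}}\ \bigwedge_{C\ni v}\ \bigvee_{\beta\colon\beta(v)=b}(C,\beta,v),
\qquad
\varphi_1=\bigwedge_C\ \bigvee_\beta\ \bigwedge_{v\in C}(C,\beta,v).
\]
Each triple occurs once in each formula, and all minimal satisfying sets have $3q$ elements. If the 3-CNF is satisfiable, the two formulas have a minimal satisfying set in common. Otherwise, a minimal set for $\varphi_0$ encodes an assignment, and it misses an element of any minimal set for $\varphi_1$ in each violated clause. The two sets then share at most $\frac{26}{27}\cdot3q$ elements.

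For a binary word $\lambda$ define a formula $\Phi_\lambda$ on $\mathcal U^{|\lambda|}$ as follows. For the empty word it is a single variable. The formula $\Phi_{b\lambda}$ arises from $\varphi_b$ by replacing each $u\in\mathcal U$ with a copy of $\Phi_\lambda$ on $\{u\}\times\mathcal U^{|\lambda|}$. Choose $D$ with $K^2(26/27)^D\le\eps$, and $K$ words of a common constant length $j$ and pairwise Hamming distance at least $D$. We use their formulas as scenarios. All minimal satisfying sets have size $\Lambda=(3q)^j$.

In the satisfiable case, the $j$th power of the common set shows that the optimum is $\Lambda$. In the other case, induction on the length shows that minimal sets for words at distance $i$ share at most a fraction $(26/27)^i$ of their elements. A set satisfying all $K$ formulas therefore has size at least
\[
K\Lambda-\binom K2(26/27)^D\Lambda>(K-\eps)\Lambda.
\]
An approximation within $K-\eps$ would distinguish the two cases.
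\qed
\end{proof}

\subsection{The rSSTP}

We use the following result of Belgi and Nutov \cite[Theorem~1(i)]{BN}. Given a root, a budget $B>0$, and a value oracle for a monotone submodular reward on vertex sets that vanishes on the empty set, one can find in deterministic polynomial time a rooted tree of cost $O(B\log n)$ whose reward is at least half that of any rooted tree of cost at most $B$.

\begin{theorem}
\label{thm:approx}
The rSSTP with arbitrary costs has a deterministic polynomial-time $O(\log n\log(nK))$-approximation.
\end{theorem}
\begin{proof}
If the optimum is $0$, a spanning tree of the component of $r$ in the edges with $c^0_e=0$ has penalty $0$, and Lemma~\ref{lem:moats} completes it for free. Otherwise, by trying powers of two and keeping the best outcome, we may assume a number $B$ with $\OPT\le B\le2\OPT$. The optimum first-stage tree has cost at most $B$ and, by Lemma~\ref{lem:moats}, penalty at most $B$.

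Cap the penalty of each group at $3B$, and let $\pen'$ be the resulting function. Start with $U=\{r\}$. In each round, apply the result above to the coverage function $X\mapsto\pen'(U)-\pen'(U\cup X)$, and add the vertices of the returned tree to $U$. The optimum tree has reward at least $\pen'(U)-B$. So this quantity at least halves in each round while it is positive.

Initially $\pen'(U)\le6nKB$. After $\lceil\log_2(6nK)\rceil$ rounds we have $\pen'(U)\le2B$. Then no capped group is missed, and $\pen(U)\le2B$. As first stage, take a spanning tree of the union of the returned trees. It costs $O(B\log n\log(nK))$, and Lemma~\ref{lem:moats} completes it at expected cost at most $4B$.
\qed
\end{proof}

This ratio is nearly optimal. As in \cite{RS}, a group Steiner tree instance becomes an rSSTP instance by adding a new terminal $t$ and one scenario per group. In that scenario the edges from $t$ to the group are free and all other edges are prohibitively expensive. The edges at $t$ are also prohibitively expensive in the first stage. By \cite{HK}, ratio $\log^{2-\eps}(nK)$ is therefore impossible unless $\mathsf{NP}$ has quasi-polynomial Las Vegas algorithms.

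\end{document}
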